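# Optimal Constrained Alignment of a Single Language Model with Anchored Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained alignment asks for one large language model (LLM) that maximizes a KL-regularized reward subject to $m$ average constraints. Dual-based methods fine-tune on a Lagrangian reward. Their worst-case error is of order $\sqrt{\nu/\beta}$, where $\nu$ is the parametrization gap and $\beta$ is the KL coefficient, so their guarantee disappears once $\nu$ exceeds $\beta$. We determine the smallest error that any black-box fine-tuning method can guarantee. For bounded multipliers and diverse prompts, it is of order

$$\nu+m\beta\log\Big(1+\frac{\min\{1,\sqrt{\nu/\beta}\}}{m\beta}\Big).$$

One fine-tuning run on a new, non-Lagrangian reward attains this rate, and no number of adaptive runs on arbitrary rewards improves it. When $m\beta\le\nu$, the rate is nearly linear in $\nu$, whereas every Lagrangian method can have constant error. If violation is averaged over the constraints, the optimal rate that is uniform in $\beta$ and $m$ is $\nu^{1/3}$. We also characterize what a reward can enforce on each individual problem. Once the training error reaches $\log(m+1)$ nats, enforcing average constraints is equivalent to enforcing constraints on every response with prompt-dependent thresholds. This value is sharp.

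## 1 Introduction

An aligned LLM must usually meet several requirements at once. Constrained alignment maximizes one reward, such as helpfulness, while keeping the averages of other utilities, such as safety, above given thresholds [3, 4]. The available tool is unconstrained fine-tuning, so the constraints must be translated into a reward.

The standard translation is the Lagrangian reward $r+\lambda^\top h$. One-shot alignment [2] computes $\lambda$ from a closed-form dual function and fine-tunes once. The multi-shot method of Zhang, Li, Hounie, Bastani, Ding, and Ribeiro [1] alternates fine-tuning with dual descent. Building on constrained learning theory [5, 6], they prove that both methods have error $O(\sqrt\nu)$ when the model class approximates every policy to accuracy $\nu$. Later work gives last-iterate convergence to a neighborhood of the optimum [7] and square-root recovery bounds for learned multipliers [8]. Randomizing over several trained models is a classical alternative [9], but it does not produce one model in the class.

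The bounds in [1] contain the smoothness of the dual function, which can be as large as $1/\beta$. This dependence has a simple cause. Fine-tuning minimizes a reverse KL divergence to a target policy [10]. If the target has two equally likely modes, dropping one costs only $\beta\log2$ in the objective, yet it can change a constraint by a constant. Since $\beta$ is small in practice, a very accurate optimizer can return a badly infeasible model. Related failures are known for misspecified fine-tuning [11] and for unregularized constrained reinforcement learning [12]. This leads to the following question:

> *How accurately can **any** choice of rewards make **a single fine-tuned LLM** solve the constrained problem?*

We answer it under the parametrization assumption of [1]. Our method fixes, for each prompt, a small cell of utility values and penalizes responses outside that cell. The proportions needed to meet the constraints are then set across prompts, where the trainer cannot change them cheaply.

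**Contribution.**

- We propose Constrained Alignment via Anchored Rewards (CAAR) and show that it attains the rate in the abstract, without strong convexity of the dual function (Theorem 1). A variant has average violation $O(\nu^{1/3})$ for all $\beta$ and $m$ (Theorem 2).
- We prove a matching lower bound for every method that returns one of its fine-tuned models, even with exact training and any number of runs (Theorem 3). Lagrangian rewards cannot attain this rate (Theorem 4).
- For every problem, we determine the best objective value that a reward can guarantee together with feasibility, up to the training error, once that error reaches $\log(m+1)$ nats (Theorem 5). The answer is a pointwise-constrained problem, of a kind that has recently been studied for other reasons [13, 14].

Several ingredients are borrowed. Replacing randomization by variation across inputs is the purification idea of Dvoretzky, Wald, and Wolfowitz [15], implemented for classifiers by hashing in [16]. Fully purifying an LLM would destroy its entropy, so we purify only the utility values, and only to the resolution that the training error requires. Theorem 2 uses conditioning on noisy observations as in [17, 18]. Theorem 3 uses the argument behind Shannon's lower bound in rate–distortion theory [19].

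## 2 Preliminaries

We state the problem in Section 2.1 and our model of fine-tuning in Section 2.2.

### 2.1 Constrained alignment problem

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses. The prompt distribution $\mathcal D$ and the reference policy $\pi_{\rm ref}$ have full support. We write

$$\mathbb E_\pi f:=\mathbb E_{x\sim\mathcal D}\mathbb E_{y\sim\pi(\cdot|x)}f(x,y),\qquad \mathrm{KL}(\pi\|\pi'):=\mathbb E_{x\sim\mathcal D}\,D_{\rm KL}(\pi(\cdot|x)\|\pi'(\cdot|x)).$$

The reward $r$ and the constraint functions $h=(h_1,\dots,h_m)$ take values in $[-1,1]$, with the thresholds absorbed into $h$. For $\beta\in(0,1]$, the problem is

$$P^\star:=\max_\pi\ J(\pi):=\mathbb E_\pi r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\quad\text{subject to}\quad\mathbb E_\pi h\ge0.\tag{CA}$$

We assume strict feasibility. Let $L(\pi,\lambda):=J(\pi)+\lambda^\top\mathbb E_\pi h$ and $D(\lambda):=\max_\pi L(\pi,\lambda)$. By convex duality, there is a multiplier $\lambda^\star\ge0$ with $D(\lambda^\star)=P^\star$. The solution $\pi^\star$ maximizes $L(\cdot,\lambda^\star)$ and satisfies $\lambda^{\star\top}\mathbb E_{\pi^\star}h=0$. We measure a policy by

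$$\mathrm{Err}(\pi):=\max\Big\{P^\star-J(\pi),\ \max_i\,[-\mathbb E_\pi h_i]_+\Big\}.$$

### 2.2 Fine-tuning with a parametrization gap

For a reward $R$, define

$$J_R(\pi):=\mathbb E_\pi R-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad\pi_R(y|x)\propto\pi_{\rm ref}(y|x)\,e^{R(x,y)/\beta}.$$

We call $\pi_R$ the *target* of $R$. A policy $\pi$ is *$\delta$-optimal for $R$* if $J_R(\pi)\ge\max_{\pi'}J_R(\pi')-\delta$. A *shot* on $R$ returns a maximizer of $J_R$ over a compact model class $\{\pi_\theta\}_{\theta\in\Theta}$. The following is Assumption 3 of [1].

**Assumption 1 (Parametrization gap).** There is $\nu\in(0,1]$ such that every policy $\pi$ has a parameter $\theta\in\Theta$ satisfying, for all $x$,

$$\|\pi_\theta(\cdot|x)-\pi(\cdot|x)\|_1\le\nu,\qquad\big|D_{\rm KL}(\pi_\theta(\cdot|x)\|\pi_{\rm ref}(\cdot|x))-D_{\rm KL}(\pi(\cdot|x)\|\pi_{\rm ref}(\cdot|x))\big|\le\nu.$$

**Lemma 1 (Training error).** Every policy satisfies $J_R(\pi)=J_R(\pi_R)-\beta\,\mathrm{KL}(\pi\|\pi_R)$. Under Assumption 1, a shot on $R$ returns a policy that is $(\|R\|_\infty+\beta)\nu$-optimal for $R$.

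This lemma is standard; see Appendix A. Our upper bounds use Assumption 1 only through Lemma 1, and only for the rewards actually submitted. Optimization error can therefore be added to $\delta$.

Throughout, we write

$$\tau:=\min\{1,\sqrt{\nu/\beta}\},\qquad\mathcal E(\nu,\beta,m):=\nu+m\beta\log\Big(1+\frac{\tau}{m\beta}\Big).$$

## 3 Method and Optimality Analysis

Section 3.1 describes the method, and Sections 3.2 and 3.3 give matching upper and lower bounds. Section 3.4 characterizes what rewards can enforce on a given problem.

### 3.1 Anchored alignment method

The method starts from a multiplier $\lambda$ and a *teacher* policy $q$. The teacher is only sampled from, and it need not belong to the model class.

Fix any partition of the prompts into groups $\mathcal X_1,\dots,\mathcal X_S$. For a failure probability $\alpha$, set

$$\omega:=\sum_{s=1}^S\mathcal D(\mathcal X_s)^2,\qquad\sigma:=\sqrt{2\omega\log\frac{2m+1}{\alpha}}.$$

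Groups of equal mass give $\omega=1/S$. Thus $\sigma$ can be made negligible when no single prompt has appreciable probability.

> **Algorithm 1: Constrained Alignment via Anchored Rewards (CAAR)**
>
> 1. **Input:** teacher $q$, multiplier $\lambda\ge0$, and an integer $k\ge1$.
> 2. Partition $[-1,1]^m$ into $k^m$ cubes of side $2/k$.
> 3. Draw an independent random seed for each group. For each prompt $x$, generate an *anchor* $y_x\sim q(\cdot|x)$ from the seed of its group.
> 4. Let $A_x$ be the set of responses $y$ for which $h(x,y)$ and $h(x,y_x)$ lie in the same cube.
> 5. **Output:** the result of one shot on
> $$R(x,y):=r(x,y)+\lambda^\top h(x,y)-\mathbf 1\{y\notin A_x\}.\tag{1}$$

Anchors can be generated on demand, so the reward is specified by the teacher and $S$ seeds. The deployed model uses neither the teacher nor the utility models. The choice $k=1$ gives the Lagrangian reward.

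**Lemma 2 (Transfer from the teacher).** Let $W\ge1+\|\lambda\|_1$, and let $q$ be $\delta$-optimal for $r+\lambda^\top h$. With probability at least $1-\alpha$, every policy $\pi$ that is $\delta$-optimal for (1) satisfies

$$\|\mathbb E_\pi h-\mathbb E_qh\|_\infty\le\Delta,\qquad|J(\pi)-J(q)|\le W\Delta,$$

where

$$\Delta:=4\delta+2m\beta\log k+\frac4k\min\{1,\sqrt{\delta/\beta}\}+3\sigma.$$

The proof is in Appendix B.1. The two terms involving $k$ express the main trade-off. Finer cells reduce the drift caused by reweighting responses, at an entropy cost that is only logarithmic in $k$.

### 3.2 Optimality of objective and constraint functions

We consider two teachers.

The *one-shot teacher* is $(q,\lambda)=(\pi^\star,\lambda^\star)$. It uses the closed-form solution, as in [2].

The *multi-shot teacher* needs only samples from fine-tuned models. Given $\Lambda\ge1+\|\lambda^\star\|_1$, run $T=\lceil\log(m+1)/\nu^2\rceil$ shots on rewards $r+\lambda_t^\top h$, obtaining policies $\pi_t$. Update $\lambda_t$ by exponential weights over $\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$, using estimates of $\mathbb E_{\pi_t}h$ that are accurate to $\nu$ in each coordinate. Let $q$ and $\lambda$ be the averages of the $\pi_t$ and the $\lambda_t$.

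**Theorem 1 (Reward and utility optimality).** Let Assumption 1 hold, and take $k=\lceil\tau/(m\beta)\rceil$. Each of the following statements holds for the output $\pi$ of CAAR with probability at least $1-\alpha$.

(i) With the one-shot teacher and $W=1+\|\lambda^\star\|_1$,

$$\|\mathbb E_\pi h-\mathbb E_{\pi^\star}h\|_\infty\le\bar\Delta,\qquad|J(\pi)-P^\star|\le W\bar\Delta,\qquad\text{where }\bar\Delta:=12W\,\mathcal E(\nu,\beta,m)+3\sigma.$$

(ii) With the multi-shot teacher and $W=1+\Lambda$,

$$\mathrm{Err}(\pi)=O\big(W^2\,\mathcal E(\nu,\beta,m)+W\sigma\big).$$

(iii) Fix $W\ge1$ and define $\bar\Delta$ as above. Suppose that the problem with constraints $\mathbb E_\pi h_i\ge\bar\Delta$ has a solution $q$ and a multiplier $\lambda$ with $1+\|\lambda\|_1\le W$. With this teacher, $\pi$ is exactly feasible for (CA), and $J(\pi)\ge P^\star-2W\bar\Delta$.

The proof is in Appendix B.2. Part (i) bounds the quantities called U-OPT and R-OPT in [1]. In part (ii), $O(\nu^{-2}\log(mT/\alpha))$ samples per shot make all estimates accurate with probability $1-\alpha$.

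The rate behaves as follows.

- If $\tau\le m\beta$, then $k=1$ and $\mathcal E\asymp\tau$. The Lagrangian reward suffices in this regime.
- If $m\beta\le\nu$, then $\mathcal E=O(\nu\log(2/\nu))$. The guarantee survives even when the model is many nats away from its target.
- For $m\nu\le1$, the largest value of $\mathcal E$ over $\beta$ is of order $(m\nu)^{1/3}$. The upper bound follows from $\log(1+u)\le\frac32u^{2/3}$, and this order is reached at $\beta=(\nu/m^2)^{1/3}$.

With very many constraints, such as one for each user group, it is natural to control their average violation. The dependence on $m$ then disappears from the leading term.

**Theorem 2 (Many constraints).** Let Assumption 1 hold, and let $W=1+\|\lambda^\star\|_1$. There is a random reward such that, with probability at least $1-\alpha$, one shot returns a policy $\pi$ with

$$\max\Big\{P^\star-J(\pi),\ \frac1m\sum_{i=1}^m[-\mathbb E_\pi h_i]_+\Big\}\le12W^{3/2}\nu^{1/3}+W\sqrt{2\omega\big(m+\log(1/\alpha)\big)}.$$

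The reward replaces the cell $A_x$ by noisy one-bit measurements of the anchor. Appendix B.3 gives the construction and the proof.

### 3.3 Lower bounds

A *$T$-shot method* knows the whole problem (CA) but accesses the model class only through shots. It may randomize, inspect each returned policy completely, and choose its shots adaptively. In each shot it may use any reward, any positive KL coefficient, and any full-support reference policy. It outputs one of the $T$ returned policies.

**Theorem 3 (Lower bound for all rewards).** There is a universal constant $c>0$ with the following property. Fix any $\nu,\beta\in(0,1]$, any $m,T\ge1$, and any prompt distribution. There is a problem with $\|\lambda^\star\|_1=1/2$ and feasibility margin at least $1/2$ such that every $T$-shot method, on some model class satisfying Assumption 1, has

$$\mathrm{Err}(\pi)\ge c\,\mathcal E(\nu,\beta,m)$$

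with probability at least $9/10$.

Theorems 1 and 3 determine the minimax error up to constants whenever $W=O(1)$ and $\sigma=O(\mathcal E)$. In this worst-case sense, iteration cannot improve on one well-designed shot. Its role in Theorem 1(ii) is to supply a teacher that is easy to sample from. Taking $m=1$ and $\beta=\nu^{1/3}$ also shows that the exponent in Theorem 2 is optimal.

**Theorem 4 (Lower bound for Lagrangian rewards).** Fix $\nu,\beta\in(0,1]$, integers $n,T\ge1$, and a prompt distribution. There is a problem with $m=1$, $\lambda^\star=1/2$, and

$$L_{\rm D}:=\sup_\lambda D''(\lambda)=D''(\lambda^\star)=\frac1{n\beta}$$

for which the following holds. Every $T$-shot method that only maximizes Lagrangians $L(\cdot,\lambda)$ has, on some class satisfying Assumption 1,

$$\mathrm{Err}(\pi)\ge c\min\{1,\sqrt{L_{\rm D}\nu}\}$$

with probability at least $9/10$, where $c>0$ is universal. If $n=1$ and there is only one prompt, the same bound holds for every $T$-shot method.

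Both theorems are proved in Appendix B.4. The square-root dependence in [1] is thus tight for the methods studied there, but it is not intrinsic to the problem. For $\beta\le\nu$, Lagrangian methods can have constant error, and they can have error of order $\sqrt\nu$ even when $L_{\rm D}\asymp1$. With diverse prompts, CAAR has error $O(\nu\log(2/\nu))$ on the same problems. The last sentence of Theorem 4 shows that prompt diversity is necessary for this improvement.

### 3.4 Constraints that a reward can enforce

CAAR restricts individual responses, although (CA) constrains only averages. We now show that such a restriction is unavoidable.

In this section rewards may take the value $-\infty$, so every policy $q$ is a target. By Lemma 1, a training error of $\beta\kappa$ allows exactly the policies in

$$\mathcal B_\kappa(q):=\{\pi:\mathrm{KL}(\pi\|q)\le\kappa\}.$$

The best value that a reward can guarantee together with feasibility is

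$$V(\kappa):=\sup_q\Big\{\min_{\pi\in\mathcal B_\kappa(q)}J(\pi)\ :\ \mathbb E_\pi h\ge0\text{ for all }\pi\in\mathcal B_\kappa(q)\Big\}.$$

We compare it with a problem that assigns a vector of *floors* $z(x)\in\mathbb R^m$ to each prompt:

$$P_{\rm pw}:=\sup_{\pi,z}\Big\{J(\pi)\ :\ \mathbb E_xz(x)\ge0,\ \ h(x,y)\ge z(x)\text{ whenever }\pi(y|x)>0\Big\}.$$

A supremum over the empty set is $-\infty$.

**Theorem 5 (Average constraints become pointwise).** For every problem and every $\kappa\ge\log(m+1)$,

$$P_{\rm pw}-\beta\kappa\ \le\ V(\kappa)\ \le\ P_{\rm pw}.$$

The threshold is sharp. For every $m$ and every $0\le\kappa<\log(m+1)$, there are $\eta>0$ and a problem such that $V(\kappa)\ge P_{\rm pw}+\eta>-\infty$ for all $\beta$.

The proof is in Appendix B.5. It uses the counting behind the centerpoint theorem [20], and it requires neither prompt diversity nor bounded multipliers. For a single constraint, the threshold is just one bit per response.

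The next result bounds the cost of passing to pointwise constraints in terms of the ordinary dual function.

**Proposition 1 (Price of floors).** With $\gamma:=2m\max_x\mathcal D(x)$,

$$P_{\rm pw}\ \ge\ \inf_{\lambda\ge0}\Big\{D(\lambda)-\beta\sum_{i=1}^m\log\Big(1+\frac{2\lambda_i}{\beta}\Big)-\gamma\|\lambda\|_1\Big\}.$$

The proof is in Appendix B.6. The sum is an instance-dependent counterpart of the logarithmic term in $\mathcal E$, in which each constraint is charged according to its multiplier.

## 4 Conclusion

We have determined the optimal dependence of single-model constrained alignment on the parametrization gap, the KL coefficient, and the number of constraints. Lagrangian rewards are suboptimal when the regularization is weak, and one shot on an anchored reward is minimax optimal. Beyond $\log(m+1)$ nats of training error, a reward can enforce average constraints only as well as it can enforce pointwise ones.

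**Limitations.** The results are theoretical and treat the reward and utility models as exact. Assumption 1 is strong, and a particular network may have a larger training error on an anchored reward than on a Lagrangian one. The classes in the lower bounds are constructed for the proof and are not transformers. The lower bounds do not cover mixtures of models, reward-guided decoding, or training objectives that couple different prompts. We have not optimized the dependence on $W$ and $\omega$.

**Broader impacts.** Our guarantees hold simultaneously for all near-optimal models, so they do not depend on which of these models a training run finds. They concern measured utilities and do not certify that those utilities capture safety.

---

# Supplementary Materials

## A Proofs in Section 2

**Proof of Lemma 1.** Let $Z_R(x):=\sum_y\pi_{\rm ref}(y|x)e^{R(x,y)/\beta}$. Substituting $R=\beta\log(\pi_R/\pi_{\rm ref})+\beta\log Z_R$ gives

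$$J_R(\pi)=\beta\,\mathbb E_x\log Z_R(x)-\beta\,\mathrm{KL}(\pi\|\pi_R).$$

This proves the identity. Assumption 1, applied to $\pi_R$, gives a parameter $\theta$ with $J_R(\pi_\theta)\ge J_R(\pi_R)-\|R\|_\infty\nu-\beta\nu$. A maximizer over the class does at least as well. ∎

## B Proofs in Section 3

We use Hoeffding's inequality in the following form. If each $f_x\in[-1,1]$ depends only on the seed of the group containing $x$, then

$$\Pr\Big[\sum_x\mathcal D(x)\,(f_x-\mathbb Ef_x)\ge t\Big]\le e^{-t^2/(2\omega)}.\tag{2}$$

### B.1 Proof of Lemma 2

Let $p$ be the target of $r+\lambda^\top h$. For each $x$, the cubes partition $\mathcal Y$ into at most $k^m$ nonempty cells $A$. Let $\bar h(x,A)$ be the mean of $h(x,\cdot)$ under $p(\cdot|x,A)$.

*Step 1: the cost of anchoring.* By the formula in Appendix A, $\max J_R=D(\lambda)-C$, where $C:=\mathbb E_xC_x$ and

$$C_x:=-\beta\log\big(p(A_x|x)+e^{-1/\beta}p(A_x^c|x)\big).$$

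We have $0\le C_x\le1$ and $C_x\le\beta\log(1/p(A_x|x))$. Taking expectations over the anchor and using data processing gives

$$\mathbb EC_x\le\beta\sum_Aq(A|x)\log\frac1{p(A|x)}\le m\beta\log k+\beta D_{\rm KL}(q(\cdot|x)\|p(\cdot|x)).$$

Lemma 1 gives $\beta\,\mathrm{KL}(q\|p)\le\delta$. We apply (2) to $C_x$ and to each $\pm\bar h_i(x,A_x)$. With probability at least $1-\alpha$,

$$C\le m\beta\log k+\delta+\sigma,\qquad\Big\|\mathbb E_x\bar h(x,A_x)-\mathbb E_x\sum_Aq(A|x)\bar h(x,A)\Big\|_\infty\le\sigma.\tag{3}$$

Fix anchors that satisfy (3), and let $\pi$ be any $\delta$-optimal policy for $R$.

*Step 2: mass outside the chosen cells.* Let $u:=\mathbb E_x\pi(A_x^c|x)$. Then

$$L(\pi,\lambda)-u=J_R(\pi)\ge D(\lambda)-C-\delta.$$

Since $L(\pi,\lambda)\le D(\lambda)$, it follows that

$$u\le C+\delta,\qquad D(\lambda)-C-\delta\le L(\pi,\lambda)\le D(\lambda).\tag{4}$$

*Step 3: drift inside the cells.* The penalty in (1) is constant on each cell. Hence $\pi_R$ and $p$ have the same conditional distribution on every cell. Both $\mathrm{KL}(q\|p)$ and $\mathrm{KL}(\pi\|\pi_R)$ are at most $\delta/\beta$. For $\mu\in\{q,\pi\}$, the chain rule therefore gives

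$$\mathbb E_x\sum_A\mu(A|x)\,D_{\rm KL}\big(\mu(\cdot|x,A)\,\|\,p(\cdot|x,A)\big)\le\delta/\beta.$$

Each $h_i$ varies by at most $2/k$ on a cell. By the Pinsker and Jensen inequalities,

$$\Big\|\mathbb E_\mu h-\mathbb E_x\sum_A\mu(A|x)\bar h(x,A)\Big\|_\infty\le\frac2k\min\{1,\sqrt{\delta/\beta}\}.\tag{5}$$

*Step 4: conclusion.* In each coordinate, $\mathbb E_x\sum_A\pi(A|x)\bar h(x,A)$ differs from $\mathbb E_x\bar h(x,A_x)$ by at most $2u$. Combining this with (3), (4), and both cases of (5) gives

$$\|\mathbb E_\pi h-\mathbb E_qh\|_\infty\le2(C+\delta)+\sigma+\frac4k\min\{1,\sqrt{\delta/\beta}\}\le\Delta.$$

The value $L(q,\lambda)$ also lies in the interval in (4). Hence $|J(\pi)-J(q)|\le C+\delta+\|\lambda\|_1\Delta\le W\Delta$. ∎

### B.2 Proof of Theorem 1

The reward (1) has norm at most $W+1$. By Lemma 1, the output is $3W\nu$-optimal for it. Put $u:=\tau/(m\beta)$. The choice of $k$ gives

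$$\log k\le\log(1+u),\qquad\frac\tau k\le m\beta\min\{1,u\}\le\frac{m\beta\log(1+u)}{\log2}.\tag{6}$$

For $\delta=3W\nu$, we obtain

$$\Delta\le12W\nu+(2+10\sqrt W)\,m\beta\log(1+u)+3\sigma\le\bar\Delta.$$

*Part (i).* The policy $\pi^\star$ is exactly optimal for its Lagrangian reward, so Lemma 2 gives the claim.

*Part (ii).* For losses in $[-1,1]$, exponential weights over $m+1$ experts has regret at most $\sqrt{2T\log(m+1)}$ [21, Theorem 2.2]. The multiplier set is the convex hull of $0,\Lambda e_1,\dots,\Lambda e_m$. Including the estimation error, every $\lambda'$ in this set satisfies

$$\frac1T\sum_t(\lambda_t-\lambda')^\top\mathbb E_{\pi_t}h\le(\sqrt2+2)\Lambda\nu\le4W\nu.$$

Each $\pi_t$ is $2W\nu$-optimal for its reward. Weak duality, convexity of $D$, and concavity of $J$ give

$$P^\star\le D(\lambda)\le\frac1T\sum_tL(\pi_t,\lambda_t)+2W\nu\le L(q,\lambda')+6W\nu.$$

We make three choices of $\lambda'$.

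- Taking $\lambda'=0$ gives $J(q)\ge P^\star-6W\nu$.
- Taking $\lambda'=\lambda^\star+e_i$ and using $L(q,\lambda^\star)\le P^\star$ gives $\mathbb E_qh_i\ge-6W\nu$.
- Taking $\lambda'=\lambda$ shows that $q$ is $6W\nu$-optimal for $r+\lambda^\top h$.

Lemma 2 with $\delta=6W\nu$, together with (6), proves the claim.

*Part (iii).* The teacher is again exactly optimal for $r+\lambda^\top h$. Lemma 2 gives $\mathbb E_\pi h_i\ge\mathbb E_qh_i-\bar\Delta\ge0$. Complementary slackness gives $P^\star\le D(\lambda)=J(q)+\|\lambda\|_1\bar\Delta$. Therefore $J(\pi)\ge J(q)-W\bar\Delta\ge P^\star-2W\bar\Delta$. ∎

### B.3 Proof of Theorem 2

Define the probability vector $w_i:=(1/m+\lambda_i^\star)/W$. Let $n:=\lceil\nu^{1/3}/\beta\rceil$ if $\beta\le\nu^{1/3}$, and let $n:=0$ otherwise. In both cases $\beta n\le2\nu^{1/3}$.

For each prompt, use the seed of its group to draw $y_x\sim\pi^\star(\cdot|x)$. Then draw $n$ conditionally independent pairs $(i_j,b_j)$, where $i_j\sim w$ and $b_j\in\{-1,1\}$ has conditional mean $h_{i_j}(x,y_x)/2$. Define

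$$R(x,y):=r(x,y)+\lambda^{\star\top}h(x,y)+\beta\sum_{j=1}^n\log\Big(1+\frac{b_jh_{i_j}(x,y)}2\Big).$$

By Bayes' rule, $\pi_R(\cdot|x)$ is the posterior distribution of $y_x$ given these $n$ pairs. By Lemma 1, the returned policy $\pi$ is $\delta$-optimal with $\delta=4W\nu$. The last term of $R$ lies in an interval of length $\beta n\log3$, so

$$L(\pi,\lambda^\star)\ge P^\star-\delta-\beta n\log3.\tag{7}$$

Suppose first that $n\ge1$. For $u\in\{-1,1\}^m$ and $s>0$, set

$$\phi(x,y):=\sum_iw_iu_ih_i(x,y),\qquad\psi_x:=\frac2n\sum_jb_ju_{i_j},\qquad G_x:=\frac1s\log\mathbb E_{y\sim\pi_R(\cdot|x)}e^{s\phi(x,y)}.$$

Given $y_x$, the variable $\psi_x$ is an average of $n$ independent variables in $[-2,2]$ with mean $\phi(x,y_x)$. The posterior identity, Jensen's inequality, and Hoeffding's lemma give

$$\mathbb EG_x\le\mathbb E\psi_x+\frac1s\log\mathbb Ee^{s(\phi(x,y_x)-\psi_x)}\le\mathbb E_{y\sim\pi^\star(\cdot|x)}\phi(x,y)+\frac{2s}n.$$

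The Donsker–Varadhan inequality gives $\mathbb E_\pi\phi\le\mathbb E_xG_x+\delta/(\beta s)$.

Take $s=\sqrt{n\delta/(2\beta)}$. Since $|G_x|\le1$, we may apply (2) with a union bound over the $2^m$ sign vectors. Writing $\sigma':=\sqrt{2\omega(m+\log(1/\alpha))}$, we obtain, with probability at least $1-\alpha$,

$$\sum_iw_i\,|\mathbb E_\pi h_i-\mathbb E_{\pi^\star}h_i|\le\sqrt{\frac{8\delta}{\beta n}}+\sigma'\le\sqrt{32W}\,\nu^{1/3}+\sigma'.\tag{8}$$

If $n=0$, Pinsker's inequality bounds the left side by $\sqrt{2\delta/\beta}\le\sqrt{8W}\nu^{1/3}$. So the final bound in (8) holds in this case too.

Both the average violation and $\lambda^{\star\top}\mathbb E_\pi h=\lambda^{\star\top}(\mathbb E_\pi h-\mathbb E_{\pi^\star}h)$ are at most $W$ times the left side of (8). Combining this with (7) and $4+2\log3+\sqrt{32}<12$ proves the theorem. ∎

### B.4 Proofs of Theorems 3 and 4

We show that every target has a bad policy nearby, and that the good policies required by Assumption 1 can be hidden from the method.

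**The problems.** Let $\rho$ be a finitely supported distribution on $[-1,1]^m$ with mean zero. Put $b:=1/(4\beta)$. A response is a triple

$$y=(a,v,j)\in\operatorname{supp}\rho\times\{0,1\}\times\{1,\dots,N\}.$$

For every prompt, $\pi_{\rm ref}$ draws the three components independently. It takes $a\sim\rho$, sets $v=1$ with probability $1/(1+e^b)$, and takes $j$ uniform. Let

$$h(x,y):=a,\qquad r(x,y):=\frac{v-\bar a}2,\qquad\text{where }\bar a:=\frac1m\sum_ia_i.$$

For $\lambda_i^\star=1/(2m)$, the Lagrangian reward is $v/2$. Its target differs from $\pi_{\rm ref}$ only in that $v=1$ has probability $e^b/(1+e^b)$. This target has $\mathbb Eh=0$, so it is $\pi^\star$. Lemma 1 gives

$$P^\star-J(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star)+\tfrac12\mathbb E_\pi\bar a.\tag{9}$$

Consequently, $\mathrm{Err}(\pi)<\varepsilon$ implies

$$\mathbb E_\pi a_i\ge-\varepsilon\ \text{ for all }i,\qquad\mathbb E_\pi\bar a\le2\varepsilon,\qquad\beta\,\mathrm{KL}(\pi\|\pi^\star)\le\tfrac32\varepsilon.\tag{10}$$

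Whatever its reward, KL coefficient, and reference policy, a shot minimizes $\mathrm{KL}(\cdot\|q)$ over the class for some full-support target $q$. We fix a tie-breaking rule that depends only on the set of minimizers. For the rest of this section, let

$$\kappa:=\frac{\nu}{1200\beta}.$$

**Lemma 3 (Hiding the good policies).** Let $0<\varepsilon\le1/300$, and let $N$ be sufficiently large in terms of $\rho,\nu,\beta,T$. Suppose that for every target $q$ that a $T$-shot method can submit, $\mathcal B_\kappa(q)$ contains a policy with $\mathrm{Err}\ge\varepsilon$. Then there is a compact class satisfying Assumption 1 on which, with probability at least $9/10$, all $T$ returned policies have $\mathrm{Err}\ge\varepsilon$.

*Proof.* Let $a^\circ$ be a least likely point of $\rho$, and put $y_j:=(a^\circ,1,j)$. Each $y_j$ has the smallest reference probability. We write this probability as $e^{-\ell}$, so $\ell=\log N+O(1)$ as $N\to\infty$. Define the compact sets

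$$\mathcal S_0:=\{\pi:\mathrm{Err}(\pi)\ge\varepsilon\},\qquad\mathcal S_j:=\mathcal S_0\cup\{\pi:\mathbb E_x\pi(y_j|x)\ge2\kappa/\ell\}\quad(1\le j\le N).$$

*Step 1: each $\mathcal S_j$ satisfies Assumption 1.* Only policies $\pi\notin\mathcal S_0$ need to be approximated. Let $K_x$ and $K_x^\star$ be the divergences of the law of $v$ under $\pi(\cdot|x)$ from its laws under $\pi_{\rm ref}$ and $\pi^\star$, respectively.

By Jensen's inequality, any three distributions satisfy

$$D_{\rm KL}(\mu\|P)+D_{\rm KL}(\mu\|Q)\ge-2\log\sum\sqrt{PQ}.$$

Here this gives $K_x+K_x^\star\ge2\log\cosh(b/2)$. The function $\beta\mapsto\beta\log\cosh(1/(8\beta))$ is nonincreasing. By (10) and data processing,

$$\beta\,\mathbb E_xK_x\ge2\log\cosh(1/8)-\tfrac32\varepsilon\ge\tfrac1{100}.\tag{11}$$

Fix a prompt $x$. Write $\mu:=\pi(\cdot|x)$ and $F(\cdot):=D_{\rm KL}(\cdot\|\pi_{\rm ref}(\cdot|x))$. Put

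$$\xi:=\nu/4,\qquad t:=\xi K_x/\ell,\qquad\mu':=(1-t)\mu+t\,\mathbf 1_{y_j}.$$

We have $K_x\le F(\mu)\le\ell=F(\mathbf 1_{y_j})$, so $t\le\xi$. Let $H_2$ denote binary entropy. The standard upper bound on the entropy of a mixture and the convexity of $F$ give

$$F(\mu)-H_2(t)\le F(\mu')\le(1+\xi)F(\mu).$$

Since $K_x\le\log(1+e^b)$, we have $H_2(t)\le\nu$ for large $N$, uniformly in $\pi$ and $x$.

If $F(\mu')\le F(\mu)$, set $\mu'':=\mu'$. Otherwise, mixing $\mu'$ with $\pi_{\rm ref}(\cdot|x)$ at weight $\xi$ lowers $F$ to at most $(1-\xi^2)F(\mu)$. By continuity, some weight in $[0,\xi]$ gives a mixture $\mu''$ with $F(\mu'')=F(\mu)$. In both cases,

$$\|\mu''-\mu\|_1\le2t+2\xi\le\nu,\qquad|F(\mu'')-F(\mu)|\le\nu,\qquad\mu''(y_j)\ge\frac{3\nu K_x}{16\ell}.$$

By (11), the average mass on $y_j$ is at least $3\nu/(1600\beta\ell)\ge2\kappa/\ell$. The resulting policy therefore belongs to $\mathcal S_j$.

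*Step 2: the added policies are not found.* Call $j$ *exposed* by a target $q$ if $\mathbb E_xq(y_j|x)>N^{-3/4}$. A target exposes at most $N^{3/4}$ indices.

Suppose that $j$ is not exposed and that $\mathbb E_x\pi(y_j|x)\ge2\kappa/\ell$. For large $N$ we have $2\kappa/\ell\ge N^{-3/4}$. Data processing to the event $\{y=y_j\}$ and monotonicity of the binary divergence then give

$$\mathrm{KL}(\pi\|q)\ge\frac{2\kappa}\ell\cdot\frac34\log N-H_2(2\kappa/\ell).$$

The right side tends to $3\kappa/2$, so it exceeds $\kappa$ for large $N$. By hypothesis, $\mathcal S_0$ contains a policy within $\kappa$ of $q$. Hence $\mathcal S_j$ and $\mathcal S_0$ have the same minimizers.

Now run the method on $\mathcal S_0$, and draw $j$ uniformly and independently. With probability at least $1-TN^{-1/4}\ge9/10$, none of its targets exposes $j$. On that event, its run on $\mathcal S_j$ is identical and returns only policies in $\mathcal S_0$. Averaging over $j$ yields a fixed class with the required property. ∎

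**Proof of Theorem 3.** Let $\varepsilon:=c\,\mathcal E(\nu,\beta,m)$, where $c\le1/600$ is chosen below. Since $\mathcal E\le2$, we have $\varepsilon\le1/300$. Choose a multiple $n\ge1/\varepsilon$ of $\lfloor e^\kappa\rfloor$. Let $G$ be the set of midpoints of $n$ equal subintervals of $[-1,1]$, and let $\rho$ be uniform on $G^m$. The feasibility margin is $1-1/n\ge1/2$.

By Lemma 3, it suffices to rule out a target $q$ for which every policy in $\mathcal B_\kappa(q)$ has error below $\varepsilon$. Suppose that such a $q$ exists. Then (10) holds throughout the ball, including at $q$.

*Step 1: the utilities must be concentrated.* Put $\tau_0:=\min\{1,\sqrt\kappa\}\ge\tau/35$. Fix $i$. Let $M_x$ be a median of $a_i$ under $q(\cdot|x)$, and let $d_{x,i}:=\mathbb E_{q(\cdot|x)}|a_i-M_x|$.

Define $s_x(y):=\operatorname{sign}(a_i-M_x)$ when $a_i\ne M_x$. Because $M_x$ is a median, we can assign a value in $[-1,1]$ on $\{a_i=M_x\}$ so that $s_x$ has mean zero under $q(\cdot|x)$. Then $\pi(y|x):=(1-\tau_0s_x(y))\,q(y|x)$ is a policy. Bounding the KL divergence by the $\chi^2$-divergence gives $\mathrm{KL}(\pi\|q)\le\tau_0^2\le\kappa$. Hence

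$$-\varepsilon\le\mathbb E_\pi a_i=\mathbb E_qa_i-\tau_0\,\mathbb E_xd_{x,i}.$$

Averaging over $i$ and using $\mathbb E_q\bar a\le2\varepsilon$, we obtain

$$\bar d:=\frac1m\sum_i\mathbb E_xd_{x,i}\le\frac{3\varepsilon}{\tau_0}.\tag{12}$$

*Step 2: concentration costs entropy.* Add independent noise, uniform on $[-1/n,1/n]$, to $a_i$. The divergence of the result from the uniform law on $[-1,1]$ equals the divergence of $a_i$ from the uniform law on $G$. Its mean distance from $M_x$ is at most $d_{x,i}+1/n$.

A density with mean distance $d$ from a point has differential entropy at most $\log(2ed)$, with equality for the Laplace law. The divergence is therefore at least $-\log(e(d_{x,i}+1/n))$. Divergence from a product law is at least the sum of the marginal divergences. With Jensen's inequality and (12), this gives

$$\mathrm{KL}(q\|\pi^\star)\ge-m\log\big(e(\bar d+1/n)\big)\ge m\log\frac{\tau_0}{4e\varepsilon}\ge m\log\frac{\tau}{400\varepsilon}.$$

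Put $t:=\varepsilon/(m\beta)$ and $u:=\tau/(m\beta)$. By (10), $u\le400te^{3t/2}$. Hence $1+u\le(1+400t)e^{3t/2}\le e^{402t}$, which means that

$$m\beta\log(1+u)\le402\varepsilon.\tag{13}$$

*Step 3: the term $\nu$.* Suppose first that $\kappa\le1$. Then $\nu\le1200\beta$, and also $\nu\le\tau$. Thus $\nu\le1200\,m\beta\min\{1,u\}$, which is $O(\varepsilon)$ by (6) and (13).

Suppose next that $\kappa>1$. Split $G$ into $k:=\lfloor e^\kappa\rfloor$ equal blocks, and note that $\log k\ge\kappa/2$. For each prompt, condition $q$ on the most likely block for $a_1$. The resulting policy $\pi$ has $\mathrm{KL}(\pi\|q)\le\log k\le\kappa$ and $\mathrm{KL}(\pi\|\pi^\star)\ge\log k$. By (10), $\beta\kappa\le3\varepsilon$, so $\nu\le3600\varepsilon$.

Together with (13), these bounds give $\mathcal E\le C_0\varepsilon$ for a universal constant $C_0$. This is a contradiction when $c<1/C_0$. ∎

**Proof of Theorem 4.** Take $m=1$, and let $\rho$ be the law of the average of $n$ independent uniform signs. Then

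$$D(\lambda)=\tfrac14+n\beta\log\cosh\frac{\lambda-1/2}{n\beta},$$

which has the stated second derivative.

The target of $r+\lambda h$ exponentially tilts each sign by $s=(\lambda-1/2)/(n\beta)$. Move $s$ away from zero by $t:=\sqrt{2\kappa/n}$, and call the resulting policy $\pi$. Since $(\log\cosh)''\le1$, its divergence from the target is at most $nt^2/2=\kappa$. Moreover, $|\mathbb E_\pi a|\ge\tanh t$. A negative mean violates the constraint, and a positive mean lowers the objective by (9). Therefore $\mathrm{Err}(\pi)\ge\frac12\tanh t$. Since $t^2=L_{\rm D}\nu/600$, Lemma 3 with $\varepsilon=\min\{\frac1{300},\frac12\tanh t\}$ proves the first claim.

For the second claim, take $n=1$, one prompt, and $\varepsilon=\tau_0/300$. Suppose that every policy in some ball $\mathcal B_\kappa(q)$ has error below $\varepsilon$. The derivation of (12) still applies. Since $a\in\{-1,1\}$, (10) gives $\bar d=1-|\mathbb E_qa|\ge1-2\varepsilon$, which contradicts (12). Lemma 3 now applies to all targets. ∎

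### B.5 Proof of Theorem 5

*Lower bound.* Let $(\pi^\circ,z)$ be feasible for the pointwise problem. Define

$$q(y|x)\propto\pi_{\rm ref}(y|x)\,e^{r(x,y)/\beta}\,\mathbf 1\{h(x,y)\ge z(x)\}.\tag{14}$$

Every policy $\pi$ supported on $\{h\ge z\}$ satisfies $J(\pi)=J(q)-\beta\,\mathrm{KL}(\pi\|q)$. In particular, $J(q)\ge J(\pi^\circ)$. Every $\pi\in\mathcal B_\kappa(q)$ has such support, so

$$\mathbb E_\pi h\ge\mathbb E_xz(x)\ge0,\qquad J(\pi)\ge J(\pi^\circ)-\beta\kappa.$$

Taking the supremum over $(\pi^\circ,z)$ gives $V(\kappa)\ge P_{\rm pw}-\beta\kappa$.

*Upper bound.* Let $\kappa\ge\log(m+1)$, and suppose that every policy in $\mathcal B_\kappa(q)$ is feasible. Conditioning $q$ at each prompt on an event of probability at least $1/(m+1)$ produces a policy in this ball. Define

$$z_i(x):=\min\Big\{t:\ q\big(h_i(x,\cdot)\le t\,\big|\,x\big)\ge\frac1{m+1}\Big\}.$$

First condition on $\{h_i\le z_i\}$. The resulting policy $\pi$ is feasible, so $\mathbb E_xz_i(x)\ge\mathbb E_\pi h_i\ge0$. This holds for every $i$.

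By minimality, each event $\{h_i<z_i\}$ has probability less than $1/(m+1)$ at every prompt. The event $\{h\ge z\}$ therefore has probability more than $1/(m+1)$. Conditioning on it gives a policy in the ball that is feasible for the pointwise problem with floors $z$. The minimum of $J$ over the ball is thus at most $P_{\rm pw}$.

*Sharpness.* Take one prompt, let $\mathcal Y=\{0,\dots,m\}$, and let $q=\pi_{\rm ref}$ be uniform. If $\kappa<\log(m+1)$, the compact set $\mathcal B_\kappa(q)$ contains no point mass. So there is $\eta\in(0,1)$ such that $\pi(y)\le1-\eta$ for all $y$ and all $\pi$ in the ball. Let

$$r(y):=-\mathbf 1\{y=0\},\qquad h_i(y):=1-\eta-\mathbf 1\{y=i\}.$$

Every policy in the ball is feasible and has $J\ge-1+\eta-\beta\kappa$. With one prompt the floors must be nonnegative, so the pointwise problem admits only the point mass at $0$. Hence $P_{\rm pw}=-1-\beta\log(m+1)$, and $V(\kappa)\ge P_{\rm pw}+\eta$. ∎

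### B.6 Proof of Proposition 1

For $z\in[-1,1]^m$, let

$$v_x(z):=\beta\log\sum_{y:\,h(x,y)\ge z}\pi_{\rm ref}(y|x)\,e^{r(x,y)/\beta}.$$

The policy (14) has objective value $\mathbb E_xv_x(z(x))$. Let $\mathcal Z_x$ be the finite set of vectors $z$ such that $v_x(z)>-\infty$ and each $z_i$ is a value of $h_i(x,\cdot)$.

Consider the linear program that chooses a distribution on $\mathcal Z_x$ for each $x$ and maximizes $\mathbb E\,v_x(z)$ subject to $\mathbb E\,z_i\ge\gamma$ for all $i$. If it is feasible, an optimal vertex randomizes on at most $m$ prompts. On each such prompt, keep the floor in the support with the largest $v_x$. This does not lower the objective, and it lowers each constraint by at most $\gamma$. Linear programming duality therefore gives

$$P_{\rm pw}\ge\inf_{\lambda\ge0}\Big\{\mathbb E_x\max_{z\in\mathcal Z_x}\big[v_x(z)+\lambda^\top z\big]-\gamma\|\lambda\|_1\Big\}.\tag{15}$$

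If the program is infeasible, the right side is $-\infty$ and (15) still holds. Since $\lambda\ge0$, the inner maximum is unchanged if it is taken over all of $[-1,1]^m$.

We now use an auxiliary-variable representation of the Edwards–Sokal type [22]. Let $\mu_i$ be a unit mass at $-1$ plus $\lambda_i/\beta$ times Lebesgue measure on $[-1,1]$. Its total mass is $1+2\lambda_i/\beta$, and

$$e^{\lambda_it/\beta}=\int\mathbf 1\{z_i\le t\}\,e^{\lambda_iz_i/\beta}\,d\mu_i(z_i)\qquad\text{for all }t\in[-1,1].$$

Multiplying these identities at $t=h_i(x,y)$ and summing over $y$ gives

$$\begin{aligned}\sum_y\pi_{\rm ref}(y|x)\,e^{(r(x,y)+\lambda^\top h(x,y))/\beta}&=\int e^{(v_x(z)+\lambda^\top z)/\beta}\prod_id\mu_i(z_i)\\&\le\prod_i\Big(1+\frac{2\lambda_i}\beta\Big)\max_z\,e^{(v_x(z)+\lambda^\top z)/\beta}.\end{aligned}$$

Applying $\beta\log$ and averaging over $x$ turns the left side into $D(\lambda)$. Substituting the resulting inequality into (15) proves the proposition. ∎
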